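\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{Approximability of Learning Data Dependency\\ with Synchronous Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a tree-structured model on $d$ networked nodes so as to minimize its KL divergence from the data plus the cost of running synchronous MAP inference on it. Jang, Song and Yi introduced this problem, showed that solving it exactly is NP-hard, and gave a heuristic with no approximation guarantee. We prove that approximating it within any constant is NP-hard, and that no polynomial-time algorithm has ratio $(\log d)^{1-\epsilon}$ unless NP has quasi-polynomial time algorithms. Both statements hold when the physical network is a tree of diameter at most four. We then give a deterministic algorithm with ratio $O(\log^2 d)$ on every network, and ratio $O(\log d)$ on a class of networks that contains the hard instances. On that class the best achievable ratio is therefore $(\log d)^{1\pm o(1)}$. The algorithm sees the data only through pairwise mutual informations, so its guarantee also holds for the true distribution, with a failure probability that decays exponentially in the sample size.
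\end{abstract}

\section{Introduction}

When the variables of a graphical model sit at different sensors, every message of an inference algorithm has to be carried by a physical network. The tree that best fits the data may then be expensive to use. Jang, Song and Yi \cite{JSY} proposed to learn the tree that minimizes a weighted sum of divergence and communication cost. For asynchronous message passing this is a spanning tree computation. For synchronous message passing the cost is the total edge cost times the diameter, and the resulting problem is called {\bf CDG-S}. Theorem~1 of \cite{JSY} states that it is NP-hard.

That theorem does not say how close to the optimum an efficient learner can get. It is consistent with an approximation scheme, and also with hardness of a polynomial factor. We show that the answer is a power of $\log d$ between the first and the second. Our contributions are as follows.

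\begin{enumerate}[(a)]
\item We strengthen the hardness theorem of \cite{JSY} from exact optimization to every constant factor, under the same assumption $\mathrm{P}\neq\mathrm{NP}$ and for binary samples. If NP has no quasi-polynomial time algorithms, the factor grows to $(\log d)^{1-\epsilon}$, for binary data given as a histogram or for samples over a general finite alphabet (Theorem~\ref{thm:hard}).

\item We give an algorithm, {\bf JUMP-ALGO}, with ratio $O(\log d\cdot\min\{\Delta,\log d\})$ for arbitrary data (Theorem~\ref{thm:alg}). Here $\Delta$ measures how far the message costs are from an ultrametric. The hard instances have $\Delta\le4$, so the exponent in (a) is optimal for networks with $\Delta\le 4$, or with any larger constant bound.

\item We show that the tree learnt from $n$ samples has the same order of approximation for the unknown distribution, except with probability exponentially small in $n$ (Theorem~\ref{thm:sample}).
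\end{enumerate}

\subsection{Related Work}

Without communication cost, the best tree is found by the algorithm of Chow and Liu \cite{CL}, whose error exponent and sample complexity are studied in \cite{Tan,BGPV}. Hardness of approximation is known for richer classes such as polytrees \cite{Das}. For {\bf CDG-S} we know of no earlier approximation guarantee, and of no hardness result beyond \cite{JSY}.

The closest combinatorial problem is the bounded-diameter minimum spanning tree. It is hard to approximate within a logarithmic factor when the diameter bound is strict \cite{BKP}, and its Steiner version stays hard when the bound is relaxed by a small constant factor \cite{HH2,HHJK}. In {\bf CDG-S} an algorithm with ratio $\rho$ may exceed the optimal diameter by a factor of order $\rho$, so a lower bound has to survive a growing slack. On the positive side, one can lose $O(\log d)$ in both weight and diameter \cite{Mar,HH1}. Metric costs allow ratio $O(\log d)$ with no slack \cite{Alt}, and their optimal depth--weight trade-off is known \cite{DES}. These results multiply a sum of nonnegative edge weights. The divergence of a tree is a sum of conditional entropies \emph{minus} the joint entropy. It can be zero while both terms are of order $d$, so these results give no multiplicative bound on it.

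Our proofs borrow several ideas. The reduction starts from a set cover gadget in the style of \cite{LY,Fei}. It amplifies the gap by the recursive composition of Halperin and Krauthgamer \cite{HK}, and it stacks covering instances in layers, as Chuzhoy et al.\ \cite{Chu} do for asymmetric $k$-center. The algorithm uses a balanced decomposition into parts with two boundary nodes, as in top trees \cite{AHLT}. Its analysis replaces entropy by a weighted set system. This step is the normalization lemma of Abo Khamis, Kolaitis, Ngo and Suciu \cite[Lemma~3.10]{AKNS}, to which we add a converse estimate along a tree.

\section{Model and Preliminary}

\subsection{Model}

\head{Physical graph.} The network is a connected graph $G$ on a set $V$ of $d\ge3$ nodes, with positive rational link costs. A message between $u$ and $v$ costs their shortest-path distance $c_{u,v}$. Thus $c$ is a metric, as in the hardness proof of \cite{JSY}. We write $c(T)=\sum_{e\in T}c_e$, and $c_{\min}$ for the smallest cost. Let $\Delta$ be the least number such that
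\[
c_{v_0,v_m}\le\Delta\cdot\max_{1\le i\le m}c_{v_{i-1},v_i}\qquad\text{for every sequence of nodes }v_0,\dots,v_m .
\]
Then $\Delta=1$ for ultrametrics, including uniform costs. In general $\Delta$ is at most the diameter, in hops, of a minimum spanning tree of $G$, since paths in such a tree minimize the largest edge.

\head{Data samples.} Each node $v$ holds a variable $X_v$ over a finite alphabet $\set X$, and $\hat P$ is the empirical distribution of $n$ samples of $X=(X_v)_{v\in V}$. The samples are given either as a \emph{list}, or as a \emph{histogram} of the distinct samples with their counts written in binary.

\head{Data graph.} Let $P$ be any distribution on $\set X^d$, and let $T$ be a spanning tree of the complete graph on $V$. Write $I_e=I_e(P)$ for the mutual information between the ends of $e$. By \cite{CL}, the least divergence $D_{\rm KL}(P\,\|\,Q)$ over distributions $Q$ that factorize on $T$ is
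\begin{equation}\label{eq:kl}
\KL(T)=\sum_{v}H(X_v)-\sum_{e\in T}I_e-H(X)
=H(X_r)+\sum_{v\ne r}H(X_v\mid X_{{\rm pa}(v)})-H(X).
\end{equation}
Here $r$ is any root, ${\rm pa}(v)$ is the parent of $v$, and entropies are in nats. For $S\subseteq V$, we write $\cc_T(S)$ for the number of components of the subgraph of $T$ induced by $S$.

\subsection{Goal: Near-optimal Cost-efficient Data Graph}

For a trade-off parameter $\gamma>0$, the objective of \cite{JSY} for synchronous MAP is
\[
F_P(T)=\KL(T)+2\gamma\,\diam(T)\,c(T),\qquad \OPT_P=\min_TF_P(T),
\]
where the diameter counts edges. The problem {\bf CDG-S}$(n)$ is to minimize $F_{\hat P}$. An algorithm has ratio $\rho$ if its output always satisfies $F_{\hat P}(T)\le\rho\,\OPT_{\hat P}$. We exclude $\gamma=0$, where the Chow--Liu algorithm is exact. Since $\diam(T)\ge2$, we have
\begin{equation}\label{eq:optlow}
\OPT_P\ge4\gamma c_{\min}(d-1)\ge2\gamma c_{\min}d .
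\end{equation}

\section{Hardness and Algorithm for Synchronous MAP}

\subsection{Hardness}

\begin{theorem}[Inapproximability of {\bf CDG-S}$(n)$]\label{thm:hard}
Fix a rational $\gamma>0$, and restrict the physical graph to trees of diameter at most $4$.
\begin{enumerate}[(a)]
\item For every constant $\rho$, it is NP-hard to achieve ratio $\rho$, even for a list of binary samples.
\item For every $\epsilon>0$, no polynomial-time algorithm has ratio $(\log d)^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$. This holds for histograms of binary samples, and also for lists with $n,|\set X|\le d^{O(1)}$.
\end{enumerate}
\end{theorem}

\head{Proof sketch.} The full proof is in Appendix~\ref{app:hard}. Samples made of rare events let the divergence enforce a partial order, in the sense that most nodes must have a parent above them. We arrange $L$ ranks of nodes into $L/h$ stages of height $h$. A path to the root crosses a stage either by a cheap lane of at least $L$ hops, or by a short route that has to be paid for. The short routes form an $h$-fold product of a coverage instance. In a satisfiable instance, a budget of $O(1)$ per rank gives everyone a short route. Otherwise, a budget of $\beta\ll h$ per rank leaves some node in the lanes for half of the stages. We include one such tower for each power of two $h\le L$. A budget of $\beta$ then forces diameter $\Omega(L^2/\beta)$, whatever $\beta$ is. The product of diameter and cost is $O(L^2\log L)$ in the first case and $\Omega(L^3)$ in the second, and $L$ can be nearly $\log d$.

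\subsection{Algorithm}

The algorithm starts from a tree $T_0$ that has small divergence and cost, and reduces its depth in rounds. Root $T_0$ at a node $r$. A path of $T_0$ is \emph{vertical} if it goes from a node down to a descendant. A set $M\ni r$ is \emph{closed} if it contains the lowest common ancestor of any two of its nodes. The \emph{segments} of a closed set $M$ are the vertical paths with both ends in $M$ and no interior node in $M$.

The input consists of estimates $\tilde I_e$ of the mutual informations. To \emph{jump} over a vertical path $\pi$ from $x$ to $x'$, we delete an edge of $\pi$ with the least $\tilde I_e$ and add the edge $(x,x')$. The \emph{price} of the jump is $\min_{e\in\pi}\tilde I_e-\tilde I_{x,x'}$. A jump over a single edge changes nothing. Let $\ell=\lceil\log_2d\rceil$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: JUMP-ALGO}
\smallskip\hrule\smallskip
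\noindent For each $D=2,4,\dots,2^\ell$, build a candidate $T$ by running {\bf S0} and then repeating the round {\bf S1}--{\bf S2} until $M=V$.
\begin{enumerate}
\item[\bf S0.] Let $T_0$ be a maximum weight spanning tree for the weights $\tilde I_e-2\gamma Dc_e$. Root it at any node $r$. Set $T=T_0$ and $M=\{r\}$.
\item[\bf S1.] For each component $C$ of $T_0-M$, pick a centroid of $C$, both ends of a costliest edge of $T_0$ that has an end in $C$, and all nodes of $C$ that are ends of deleted edges. Let $M'$ be the smallest closed set containing $M$ and the picked nodes.
\item[\bf S2.] Cut each segment of $M'$ that has at least two edges into at most $2D$ consecutive subpaths of minimum total price. Update $T$ by jumping over each subpath. Let the new $M$ consist of $M'$ and the ends of these subpaths.
\end{enumerate}
Return the candidate that minimizes $2\gamma\,\diam(T)\,c(T)-\sum_{e\in T}\tilde I_e$.
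\smallskip\hrule\medskip

\begin{theorem}[Approximation ratio of {\bf JUMP-ALGO}]\label{thm:alg}
Let $P$ be any distribution on $\set X^d$, and suppose that $|\tilde I_e-I_e(P)|\le\eta$ for all pairs $e$. Then {\bf JUMP-ALGO} uses $O(d^3)$ arithmetic operations and returns a spanning tree $T$ with
\[
F_P(T)\le200\,\ell\,\min\{\Delta,\ell\}\,(\OPT_P+d\eta).
\]
\end{theorem}

By \eqref{eq:optlow}, precision $\eta=2\gamma c_{\min}$ costs only a factor of two. So {\bf CDG-S}$(n)$ has a polynomial-time algorithm with ratio $O(\log d\cdot\min\{\Delta,\log d\})$, in both input formats and for every alphabet. On the networks of Theorem~\ref{thm:hard} this ratio is $O(\log d)$.

\head{Proof sketch.} The full proof is in Appendix~\ref{app:alg}. There are at most $\ell$ rounds, and each adds $O(D)$ to the depth. The main point is that, for every tree $T^*$ of diameter at most $D$, a round has total price $O(\KL(T_0)+\KL(T^*))$. To see this, we give weights to subsets of $V$ so that a tree pays in divergence for each subset that it disconnects. We then cut every segment into at most $2D$ jumps that spare all subsets connected in both $T_0$ and $T^*$. Any other subset is damaged only in proportion to its number of components in the two trees.

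\section{Approximation Error for Increasing Sample Size}

With few samples, $\OPT_{\hat P}$ can be far larger than $\OPT_P$, because the entropy of $\hat P$ is at most $\ln n$. A ratio for the empirical problem therefore says little about the true one. Theorem~\ref{thm:alg} avoids this difficulty, since it can be applied to $P$ directly.

\begin{theorem}[Decaying rate of {\bf JUMP-ALGO}]\label{thm:sample}
Draw $n$ independent samples from any $P$, and run {\bf JUMP-ALGO} with $\tilde I_e=I_e(\hat P)$. Its output $T$ satisfies
\[
\mathbb P\Big[F_P(T)>400\,\ell\min\{\Delta,\ell\}\,\OPT_P\Big]\le\binom d2(n+1)^{|\set X|^2}e^{-nK},
\]
where $K>0$ depends only on $|\set X|$ and $\gamma c_{\min}$.
\end{theorem}

The proof, in Appendix~\ref{app:sample}, is a standard use of Sanov's bound. When $|\set X|$ and $\gamma c_{\min}$ are fixed, $O(\log d)$ samples suffice. The corresponding result of \cite[Theorem~3]{JSY} compares the greedy heuristic with its own infinite-sample output, whereas Theorem~\ref{thm:sample} compares with the optimum.

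\section{Conclusion}

Learning a cost-efficient tree for synchronous MAP admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, but it always admits an $O(\log^2d)$-approximation. For networks with bounded $\Delta$ we determined the best ratio up to a factor $(\log d)^{o(1)}$, assuming that NP has no quasi-polynomial time algorithms. Two gaps remain. For general networks the exponent of $\log d$ is only known to lie between $1$ and $2$. For binary samples given as a list, we have excluded only constant ratios.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\head{Label cover.} We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Fei}. There is a constant $\alpha>0$ such that, given a 3SAT formula $\varphi$ of size $N$ and an integer $t\ge1$, one can construct in time $N^{O(t)}$ a biregular bipartite graph with sides $A$ and $B$, $|A|\ge2$, and a surjection $\pi_{ab}:[7^t]\to[2^t]$ for each edge $ab$, with the following property. Say that a labeling of $A$ by $[7^t]$ and of $B$ by $[2^t]$ satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to that of $b$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-\alpha t}$ fraction of them.

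Throughout the proof, $L\ge8$ is a power of two.

\begin{lemma}\label{lem:cover}
In time $N^{O(\log L)}$ one can construct a set $U$, an indexed family $\set F$ of subsets of $U$, and an integer $2\le k\le|U|$ with the following properties. Each set has at most $|U|/k$ elements, each element lies in at least one and at most $L^{O(1)}$ sets, and $|\set F|/k\le L^{O(1)}$. If $\varphi$ is satisfiable, then $k$ sets cover $U$. Otherwise, for all $\xi\ge0$ and $\delta\in[1/L,1/2]$, any $\xi k$ sets cover at most a $(1-\delta)\xi+2\delta^2$ fraction of $U$.
\end{lemma}

\begin{proof}
Take $t=O(\log L)$ with $2^{-\alpha t}\le L^{-2}$, and identify $[2^t]$ with distinct nonzero vectors of $\mathbb F_2^{t+1}$. Let $U$ consist of the tuples $(b,a_0,a_1,z)$, where $b\in B$, the nodes $a_0,a_1$ are neighbors of $b$ (possibly equal), and $z\in\mathbb F_2^{t+1}$. Let $k=|A|$. There is one set for each $(a,p)\in A\times[7^t]$. It contains $(b,a_0,a_1,z)$ if, for some $i\in\{0,1\}$, we have $a_i=a$ and $\langle z,\pi_{ab}(p)\rangle=i$. The size and frequency bounds follow from biregularity and surjectivity. A labeling that satisfies all edges gives a cover by $k$ sets.

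Suppose that $\varphi$ is unsatisfiable, and choose $\xi k$ sets, $n_a$ of them with first index $a$. Let $y\le\xi$ be the fraction of $a\in A$ with $n_a\ge1$. For fixed $(b,a_0,a_1)$, the covered vectors $z$ form a union of $q=n_{a_0}+n_{a_1}$ affine hyperplanes. Let $\set E$ be the event that $n_{a_0}=n_{a_1}=1$ and the two chosen labels have the same image at $b$. Two hyperplanes that are not complementary cover at most $3/4$ of the space. Checking the cases $q=0,1,2$ and $q\ge3$ shows that the covered fraction is at most
$(q+\mathbf 1_{q\ge1}+\mathbf 1_{\set E})/4$.

Now let $(b,a_0,a_1)$ be uniform. Then $\mathbb Eq=2\xi$. Since $a_0$ and $a_1$ are independent given $b$, Jensen's inequality gives
\[
\mathbb P[q\ge1]\le2y-y^2\le(2-4\delta)y+4\delta^2\le(2-4\delta)\xi+4\delta^2 .
\]
Give each $a$ with $n_a=1$ its chosen label, label the rest of $A$ arbitrarily, and label each $b$ by the image of the label of a random neighbor. In expectation this satisfies at least a $\mathbb P[\set E]$ fraction of the edges, so $\mathbb P[\set E]\le L^{-2}\le\delta^2$. Adding the three bounds proves the lemma.
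\end{proof}

The next lemma is a version of the amplification in \cite{HK}. A word $S_1\cdots S_h$ over $\set F$ \emph{covers} the points of $S_1\times\dots\times S_h\subseteq U^h$. For a set $\set W$ of words, let $\|\set W\|=\sum_{w\in\set W}k^{-|w|}$.

\begin{lemma}\label{lem:product}
Suppose that $\varphi$ is unsatisfiable and $0\le h\le L$. Let $\set W$ be a nonempty prefix-closed set of words of length at most $h$. The fraction $p(\set W)$ of $U^h$ covered by its words of length $h$ is at most $16\|\set W\|/(h+4)^2$.
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$ both sides equal $1$. For $h\ge1$, let $\set W_S=\{w:Sw\in\set W\}$ for each one-letter word $S\in\set W$, so that $\|\set W\|=1+\frac1k\sum_S\|\set W_S\|$. Fix the last $h-1$ coordinates, and apply Lemma~\ref{lem:cover} with $\delta=2/(h+4)$ to those $S$ for which $\set W_S$ covers these coordinates. Averaging over the coordinates gives
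\[
p(\set W)\le\frac{1-\delta}{k}\sum_Sp(\set W_S)+2\delta^2
\le\frac{h+2}{h+4}\cdot\frac{16(\|\set W\|-1)}{(h+3)^2}+\frac8{(h+4)^2}.
\]
Since $(h+2)(h+4)\le(h+3)^2$, the claim follows.
\end{proof}

\head{Construction of the nodes.} For each $h\in\{2,4,\dots,L\}$ we build a \emph{tower}. Each of its nodes $v$ has a rank and a weight $\mu(v)$.

The \emph{junctions} are the tuples $\omega\in U^{sh}$ for $0\le s\le L/h$, with rank $sh$ and weight $|U|^{-sh}$. Each junction $\omega\in U^{sh}$ with $s<L/h$ has a \emph{gadget}, which belongs to \emph{stage} $s$ and contains two kinds of nodes.
\begin{itemize}
\item \emph{Word nodes} $(\omega,w)$, for words $w$ over $\set F$ of length $1\le j\le h$. They have rank $sh+j$ and weight $\mu(\omega)k^{-j}$.
\item \emph{Lane nodes} $\omega^1,\dots,\omega^{L+h}$, each of weight $\mu(\omega)$. The first $L$ have rank $sh$. For $1\le j\le h$, the node $\omega^{L+j}$ has rank $sh+j$ and is called a \emph{hub}. We put $\omega^0=\omega$.
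\end{itemize}
The towers share the empty tuple, which we call $r$, and are otherwise disjoint. The set $V$ consists of all tower nodes and two extra nodes $o$ and $o'$. Thus $|U|^L\le d\le N^{O(L\log L)}$.

We draw the following arcs. They form an acyclic graph, and the rank never increases along an arc.
\begin{itemize}
\item \emph{Express arcs} go from $(\omega,wS)$ to $(\omega,w)$, which is read as $\omega$ when $w$ is empty. They also go from each junction $\omega\omega'$, with $\omega'\in U^h$, to every $(\omega,w)$ such that $w$ has length $h$ and covers $\omega'$.
\item \emph{Slow arcs} go from $\omega^i$ to $\omega^{i-1}$, and from each word node to the hub of the same rank in its gadget.
\end{itemize}
Let $\Up(v)$ be the set of nodes reachable from a tower node $v$. It contains $v$ and $r$.

Let $\Lambda=(k|U|)^L\le d^2$, so that every $\Lambda\mu(v)$ is an integer. We form a list $V_1,\dots,V_m$ of subsets of $V$. It has $\Lambda\mu(v)$ copies of $\Up(v)$ for each tower node $v$, and $\Lambda\mu(\omega^i)$ copies of $\{\omega^{i-1},\omega^i\}$ for each lane node $\omega^i$. Define
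\[
Z(T)=\sum_{b=1}^m\big(\cc_T(V_b)-1\big),\qquad \sigma=\sum_{b=1}^m|V_b| .
\]
Then $m\le\sigma$ and $\sigma/\Lambda\le\sum_v\mu(v)(|\Up(v)|+2)\le3d^2$. Moreover, $\sigma/\Lambda$ is bounded by a function of $L$ alone. Indeed, the bound on $|\set F|/k$ in Lemma~\ref{lem:cover} controls $\sum_v\mu(v)$. The frequency bound controls $|\Up(v)|$, since $\Up(v)$ meets at most one gadget per stage.

\head{Construction of the communication costs.} In tower $h$, a node of rank $i=sh+j$ with $0\le j<h$ has \emph{scale} $\lambda_i=|U|^{-sh}k^{-j-1}$. Then $\lambda_{i+1}\le\lambda_i/2$, and a word node of rank $i$ has weight $\lambda_{i-1}$. The scale of $r$ is $1/k$ in every tower.

For each value $\lambda$ that occurs, choose one node of scale $\lambda$ and link it to $o$ at cost $\lambda$. Link all other nodes of that scale to the chosen node at cost $1/d$. Link $o'$ to $o$ at cost $L$. This physical graph is a tree of diameter at most $4$, and every spanning tree $T$ on $V$ has $c(T)\ge L$. Two nodes of equal scale have $c_{u,v}\le2/d$. If their scales differ and the larger is $\lambda$, then
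\begin{equation}\label{eq:cost}
\lambda\le c_{u,v}\le2\lambda+2/d .
\end{equation}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, some spanning tree has $Z(T)=0$ and $\diam(T)\,c(T)\le50L^2\log_2L$.
\end{lemma}

\begin{proof}
Fix a cover of $U$ by $k$ sets, and call a word node \emph{chosen} if all its letters are in the cover. A chosen node takes its parent along its express arc. A junction other than $r$ takes its parent along an express arc to a chosen node. The remaining word nodes and the lane nodes use their slow arcs. Add the edges $(r,o)$ and $(o,o')$. Each $\Up(v)$ is closed under taking parents, and all lane edges are present, so $Z(T)=0$.

Junctions and chosen nodes have depth at most $(h+1)L/h\le2L$. So all nodes have depth at most $4L+1$, and $\diam(T)\le10L$.

The terms $2/d$ contribute at most $2$ to $c(T)$. Apart from them, the chosen nodes in the gadget of $\omega$ pay at most $\sum_{j=1}^hk^j\cdot2\mu(\omega)k^{-j}=2h\mu(\omega)$. Its hubs pay at most $\sum_j2\mu(\omega)k^{-j}\le2\mu(\omega)$. All other tower nodes have a parent of the same scale. A stage therefore costs at most $3h$, and a tower at most $3L$. Hence $c(T)\le3L\log_2L+L+3\le5L\log_2L$.
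\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, every spanning tree with $Z(T)\le\Lambda/4$ has $\diam(T)\,c(T)\ge L^3/768$.
\end{lemma}

\begin{proof}
Root $T$ at $r$ and consider tower $h$. We choose $h$ in Step~4.

\smallskip\noindent\underline{\bf Step 1.}
Call $v$ \emph{broken} if $\Up(v)$ is disconnected in $T$, or if $v=\omega^i$ is a lane node and $(\omega^{i-1},\omega^i)\notin T$. The broken nodes have total weight at most $Z(T)/\Lambda\le1/4$. Let $\zeta$ be a uniformly random junction in $U^L$, and call it \emph{clean} if $\Up(\zeta)$ contains no broken node. Each set of $\set F$ has density at most $1/k$, so $\mathbb P[v\in\Up(\zeta)]\le\mu(v)$ for every $v$. Thus $\zeta$ is clean with probability at least $3/4$.

If $v$ is unbroken, its path to $r$ in $T$ lies in $\Up(v)$. If $\zeta$ is clean, every lane node $\omega^i\in\Up(\zeta)$ has parent $\omega^{i-1}$. This is because the two nodes are adjacent, and the path from $\omega^{i-1}$ to $r$ lies in $\Up(\omega^{i-1})$, which does not contain $\omega^i$. Since $\Up(\zeta)$ contains a whole lane, it follows that $\diam(T)\ge L$.

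\smallskip\noindent\underline{\bf Step 2.}
Let $v\ne r$ be an unbroken junction or word node, with parent $u\in\Up(v)$. Put $\bar u=\omega$ if $u$ is a lane node $\omega^i$, and $\bar u=u$ otherwise. There is a path of express arcs from $v$ to $\bar u$, since a passage from a word node through a lane ends at the junction of its gadget and can be replaced by express arcs. Fix such a path $\Gamma_v$, and \emph{buy} its word nodes of rank greater than $\rk(u)$.

These nodes have distinct ranks, so their total weight is at most $\sum_{i\ge\rk(u)}\lambda_i\le2\lambda_{\rk(u)}$. If there is at least one of them, then $\rk(v)>\rk(u)$, and \eqref{eq:cost} gives $c_{u,v}\ge\lambda_{\rk(u)}$. Summing over $v$, the bought nodes have total weight at most $2c(T)$.

\smallskip\noindent\underline{\bf Step 3.}
For the gadget of $\omega$, let $\set W_\omega$ be the set of words $w$ such that $(\omega,w')$ is bought for every nonempty prefix $w'$ of $w$. Say that $\zeta$ is \emph{served} in stage $s$ if it begins with $\omega\omega'$, where $\omega\in U^{sh}$, $\omega'\in U^h$, and a word of length $h$ in $\set W_\omega$ covers $\omega'$. By Lemma~\ref{lem:product} and $c(T)\ge L$, the expected number of stages in which $\zeta$ is served is at most
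\begin{equation}\label{eq:served}
\frac{16}{h^2}\sum_\omega\mu(\omega)\|\set W_\omega\|\le\frac{16}{h^2}\Big(\frac Lh+2c(T)\Big)\le\frac{48\,c(T)}{h^2}.
\end{equation}

Let $\zeta$ be clean, and follow its path to $r$ in $T$. By Step~1, once this path enters a lane it follows the lane to its junction. So the paths $\Gamma_v$ of its junctions and word nodes concatenate to an express path from $\zeta$ to $r$. In each stage, the express path visits a word covering the corresponding block of $\zeta$, and all nonempty prefixes of that word.

If $\zeta$ is not served in a stage, one of these word nodes is not bought. It lies on some $\Gamma_v$ and is not the last node of $\Gamma_v$. By the buying rule, this is possible only if the parent of $v$ is a hub in the gadget of that word node. The path of $\zeta$ in $T$ then uses at least $L$ lane edges of this stage.

\smallskip\noindent\underline{\bf Step 4.}
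If $c(T)>L^2/192$, the lemma follows from $\diam(T)\ge L$. Otherwise, let $h\le L$ be the least power of two with $h\ge192\,c(T)/L$. Then \eqref{eq:served} is at most $L/(4h)$. By Markov's inequality, with probability at least $1/2$ the junction $\zeta$ is served in fewer than half of the $L/h$ stages. Some clean $\zeta$ has this property, so
\[
\diam(T)\ge\frac{L^2}{2h}\ge\frac{L^3}{768\,c(T)} .\qedhere
\]
\end{proof}

\head{Construction of the samples.} Take $n\ge2m$. For $b\le m$, sample $b$ is zero outside $V_b$. On $V_b$ it equals $1$ in the \emph{binary encoding}, and $b$ in the \emph{labeled encoding}. The other $n-m$ samples are zero everywhere. Let $\theta=2+\ln m$ for the binary encoding, and $\theta=4m/n$ for the labeled one.

\begin{lemma}\label{lem:encode}
For the empirical distribution of these samples, every spanning tree satisfies
$|n\,\KL(T)-(1+\ln n)Z(T)|\le2\theta\sigma$.
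\end{lemma}

\begin{proof}
Let $Y$ be a variable on $n'$ equally likely samples. Suppose that it is nonzero on $s\le m$ of them, and that its nonzero values have multiplicities $t_1,t_2,\dots$. Then
\begin{equation}\label{eq:ent}
n'H(Y)=s\ln n'-\sum_it_i\ln t_i+(n'-s)\ln\frac{n'}{n'-s},
\end{equation}
and the last term lies in $[s-s^2/n',\,s]$. For the variables below, the middle sum is $0$ in the labeled encoding and at most $s\ln m$ in the binary one. If $n-m\le n'\le n$, then $\ln(n/n')$ and $s/n'$ are both at most $2m/n$. In that case $|n'H(Y)-s(1+\ln n)|\le\theta s$.

Let $E_v=\{b:v\in V_b\}$. We apply this estimate to $X_r$ with $s=|E_r|$, to $X$ with $s=m$, and to $X_v$ on the samples where $X_u=0$, with $s=|E_v\setminus E_u|$. The samples where $X_u\ne0$ contribute nothing to $nH(X_v\mid X_u)$ in the labeled encoding. In the binary one they contribute at most $|E_v\cap E_u|(1+\ln m)$, by \eqref{eq:ent}. Hence
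\[
\big|nH(X_v\mid X_u)-(1+\ln n)|E_v\setminus E_u|\big|\le\theta|E_v| .
\]
Counting each component of each $V_b$ by its highest node gives $|E_r|+\sum_{v\ne r}|E_v\setminus E_{{\rm pa}(v)}|-m=Z(T)$. Substituting into \eqref{eq:kl}, the total error is at most $\theta(\sigma+m)\le2\theta\sigma$.
\end{proof}

\head{Completing the reduction.} Choose $n\ge2m$ so that $2\theta\sigma/(1+\ln n)\le\Lambda/L$. By the bounds on $\sigma/\Lambda$, this is possible in each of the following ways:
\begin{itemize}
\item with the binary encoding and $n=d^{O(1)}$, when $L$ is a constant;
\item with the labeled encoding and $n=d^{O(1)}$, for any $L$;
\item with the binary encoding and $\ln n=d^{O(1)}$, for any $L$, so that the histogram has size $d^{O(1)}$.
\end{itemize}
Put $\tau=\Lambda(1+\ln n)/n$. Lemma~\ref{lem:encode} gives $|\KL(T)/\tau-Z(T)/\Lambda|\le1/L$. Multiply all link costs by a rational $\chi$ with $\tau/L^3\le2\gamma\chi\le2\tau/L^3$, and keep writing $c$ for the costs before scaling.

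If $\varphi$ is satisfiable, Lemma~\ref{lem:yes} gives $\OPT_{\hat P}/\tau\le101(\log_2L)/L$. An algorithm with ratio at most $L/(10^5\log_2L)$ then returns a tree with $F_{\hat P}(T)/\tau<1/768$. Such a tree satisfies $Z(T)\le\Lambda/4$ and $\diam(T)\,c(T)<L^3/768$. These two conditions can be checked in polynomial time. By Lemma~\ref{lem:no}, no tree satisfies both when $\varphi$ is unsatisfiable. So the algorithm decides 3SAT.

Taking $L$ to be a large constant proves (a). For (b), assume $\epsilon<1$ and let $L$ be the least power of two above $(\log N)^{2/\epsilon}$. The reduction takes time $N^{\mathrm{polylog}\,N}$, and $\log d=O(L^{1+\epsilon/2}\log L)$. Therefore $(\log d)^{1-\epsilon}=o(L/\log L)$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Fix $D$, the tree $T_0$, and any spanning tree $T^*$ with $\diam(T^*)\le D$. Root both trees at $r$. The words ``above'' and ``below'' refer to $T_0$. Let $B(v)$ consist of $v$ and its descendants in $T_0$. The \emph{region} of a vertical path from $x$ to $x'$ is $B(x^+)\setminus B(x')$, where $x^+$ is the second node of the path.

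We record some facts about a closed set $M$. The region of a segment contains no node of $M$, since the lowest common ancestor of such a node and $x'$ would be interior to the segment. So the region of a segment with at least two edges is a component of $T_0-M$ whose only neighbors are $x$ and $x'$. Distinct segments thus have disjoint edge sets and disjoint regions. Each component of $T_0-M$ has at most one neighbor below it. The path of $T_0$ between two nodes of $M$ is a union of segments. Finally, $M$ stays closed when we add nodes that lie on its segments.

\head{(i) From entropy to weighted sets.} Parts (a) and (b) of the next lemma are a form of \cite[Lemma~3.10]{AKNS}. We give a construction because we also need (c).

\begin{lemma}\label{lem:sets}
There are weights $\nu(S)\ge0$ on the nonempty sets $S\subseteq V$ such that $J_{u,v}=\sum_{S\supseteq\{u,v\}}\nu(S)$ has the following properties.
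\begin{enumerate}[(a)]
\item $J_e\ge I_e$ for every pair $e$.
\item $\sum_S\nu(S)(\cc_T(S)-1)\le\KL(T)$ for every spanning tree $T$.
\item $\sum_i(J_{x_i,x_i'}-I_{x_i,x_i'})\le\KL(T_0)$ whenever the pairs $(x_i,x_i')$ are the ends of edge-disjoint vertical paths of $T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,d$ so that parents in $T_0$ precede their children. Let $\phi_j(v)=I(X_j;X_v\mid X_{<j})$. Let $\nu(S)$ be the sum over $j$ of the Lebesgue measure of those $t\ge0$ for which $\{v:\phi_j(v)>t\}=S$. Then $J_{u,v}=\sum_j\min\{\phi_j(u),\phi_j(v)\}$. The chain rule gives
\[
\sum_{S\ni v}\nu(S)=\sum_j\phi_j(v)=H(X_v),\qquad
\sum_S\nu(S)=\sum_j\max_v\phi_j(v)=\sum_jH(X_j\mid X_{<j})=H(X).
\]
It also gives $H(X_u,X_v)=\sum_jI(X_j;X_u,X_v\mid X_{<j})\ge\sum_j\max\{\phi_j(u),\phi_j(v)\}$, which implies (a).

The number $\cc_T(S)$ equals $|S|$ minus the number of edges of $T$ inside $S$. So the left side of (b) equals $\sum_vH(X_v)-\sum_{e\in T}J_e-H(X)$, and (b) follows from (a) and \eqref{eq:kl}.

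For (c), consider a vertical path $x=v_0,v_1,\dots,v_q=x'$. Since $\phi_j(x)=0$ for $j>x$, we have $J_{x,x'}\le\sum_{j\le x}\phi_j(x')=I(X_{\le x};X_{x'})$. Therefore
\begin{align*}
J_{x,x'}-I_{x,x'}\le I(X_{<x};X_{x'}\mid X_x)
&\le\sum_{i=1}^qI(X_{<x};X_{v_i}\mid X_{v_0},\dots,X_{v_{i-1}})\\
&\le\sum_{i=1}^q\big[H(X_{v_i}\mid X_{v_{i-1}})-H(X_{v_i}\mid X_{<v_i})\big].
\end{align*}
Each edge of $T_0$ has one such bracket. The brackets are nonnegative, and by \eqref{eq:kl} their sum over all edges is $\KL(T_0)$.
\end{proof}

\head{(ii) Cutting a path into few jumps.} For an edge $e$ of $T_0$, let $R(e)$ be the smallest node set that contains both ends of $e$ and is connected in both $T_0$ and $T^*$. It exists because intersections of subtrees are subtrees. Let $W(v)$ be the set of nodes reachable from $v$ by a walk inside $B(v)$ in which each step moves to the parent in $T_0$ or to the parent in $T^*$. In particular $v\in W(v)$. We write an edge of $T_0$ as $(y,y')$, with $y$ the parent.

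\begin{lemma}\label{lem:cut}
Every vertical path can be cut into at most $2D$ consecutive subpaths such that each subpath, from $x$ to $x'$ say, contains an edge $e=(y,y')$ with $x,x'\in R(e)$ and $x'\in W(y')$.
\end{lemma}

\begin{proof}
Let $x_0$ be the top of the path. Suppose that $x_{i-1}$ is defined and is not the bottom. Let $e_i=(y_i,y_i')$ be the lowest edge of the path below $x_{i-1}$ such that $x_{i-1}\in R(e_i)$. The edge directly below $x_{i-1}$ qualifies, so $e_i$ exists. Put $R_i=R(e_i)$ and $W_i=W(y_i')$. Let $x_i$ be the lowest node of the path in $R_i\cap W_i$, a set that contains $y_i'$. This gives subpaths with the required property. We must bound their number $q$.

Let $t_i$ be the node of $R_i$ closest to $r$ in $T^*$. We first show that
\begin{equation}\label{eq:top}
t_{i+1}\in W_i\qquad(1\le i<q).
\end{equation}
The set $R_{i+1}$ is connected in $T_0$ and contains $x_i\in B(y_i')$. If it left $B(y_i')$, it would contain $e_i$, hence $R_i$, hence $x_{i-1}$. This contradicts the choice of $e_i$, because $e_{i+1}$ is lower. So $R_{i+1}\subseteq B(y_i')$. The upward path in $T^*$ from $x_i\in W_i$ to $t_{i+1}$ lies in $R_{i+1}$, and \eqref{eq:top} follows. We now distinguish two cases.

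Suppose that $t_{i+1}\notin R_i$. Both $t_i$ and $t_{i+1}$ lie on the path from $x_i$ to $r$ in $T^*$, and the part of that path up to $t_i$ lies in $R_i$. So $t_{i+1}$ has smaller depth in $T^*$ than $t_i$.

Suppose instead that $t_{i+1}\in R_i$. Then $t_{i+1}\notin B(y_{i+1}')$. Otherwise $y_{i+1}'$ would lie on the upward path in $T_0$ from $t_{i+1}$ to $y_i'$, hence in $R_i\cap W_i$, although it is lower than $x_i$. Consequently, every node of $R_{i+1}\cap B(y_{i+1}')$ has its $T^*$-parent in $R_{i+1}$. Its $T_0$-parent is there too, since $y_{i+1}\in R_{i+1}$. Hence $W_{i+1}\subseteq R_{i+1}$. If $i+1<q$, then \eqref{eq:top} gives $t_{i+2}\in R_{i+1}\cap B(y_{i+1}')$. So the second case holds again at index $i+1$. Also $t_{i+2}\ne t_{i+1}$, so $t_{i+2}$ has larger depth in $T^*$ than $t_{i+1}$.

The depths of $t_1,\dots,t_q$ in $T^*$ therefore form a strictly decreasing run followed by a strictly increasing run. All depths are at most $D$, and by \eqref{eq:top} they are positive for $i\ge2$. So each run has at most $D$ terms.
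\end{proof}

\head{(iii) The price of a round.}

\begin{lemma}\label{lem:price}
Cut any collection of segments of a closed set as in Lemma~\ref{lem:cut}. Summing over all resulting subpaths, with their ends $x,x'$ and edges $e$, we have
\[
\sum(I_e-I_{x,x'})\le6\,\KL(T_0)+4\,\KL(T^*).
\]
\end{lemma}

\begin{proof}
The subpaths are segments of a larger closed set, so they have disjoint edge sets and disjoint regions. Say that a subpath \emph{loses} a set $S$ if $S$ contains both ends of $e=(y,y')$, but not both of $x$ and $x'$. Fix a nonempty $S$, and put $k_0=\cc_{T_0}(S)$ and $k^*=\cc_{T^*}(S)$. We claim that at most $5(k_0-1)+4(k^*-1)$ subpaths lose $S$.

If $k_0=k^*=1$, then $S\supseteq e$ implies $S\supseteq R(e)\supseteq\{x,x'\}$, so no subpath loses $S$. In general, call a node of $S$ a \emph{top} in a tree if it is $r$ or if its parent in that tree is outside $S$. There are $k_0$ tops in $T_0$ and $k^*$ tops in $T^*$. A subpath that loses $S$ falls into one of three cases.
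\begin{enumerate}
\item $x\notin S$. Going up from $y$ in $T_0$, we meet a top of $T_0$ in the region of the subpath.
\item $S\cap B(x')=\emptyset$. The walk that witnesses $x'\in W(y')$ starts in $S$ and ends outside $S$. The node from which it first leaves $S$ is a top of one of the two trees. This node lies in $B(y')\setminus B(x')$, hence in the region.
\item $x'\notin S$ and $S\cap B(x')\ne\emptyset$. A highest node $v$ of $S\cap B(x')$ is a top of $T_0$. Going up from $v$ in $T_0$, the first edge that re-enters $S$ lies between $x'$ and $y'$. So $v$ determines the subpath.
\end{enumerate}
Since the regions are disjoint, the first two cases occur at most $k_0+k^*$ times in total. The third occurs at most $k_0$ times. When $k_0+k^*\ge3$ we have $2k_0+k^*\le5(k_0-1)+4(k^*-1)$, which proves the claim.

By Lemma~\ref{lem:sets}(a),
\[
I_e-I_{x,x'}\le(J_e-J_{x,x'})+(J_{x,x'}-I_{x,x'}).
\]
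The first bracket is at most the total $\nu$-weight of the sets lost by the subpath. By the claim and Lemma~\ref{lem:sets}(b), these brackets sum to at most $5\KL(T_0)+4\KL(T^*)$. By Lemma~\ref{lem:sets}(c), the second brackets sum to at most $\KL(T_0)$.
\end{proof}

\head{(iv) Analysis of one candidate.} Put $\kappa=\min\{\Delta,\ell\}\ge1$.

\begin{lemma}\label{lem:candidate}
The candidate for $D$ is a spanning tree $T$ with
\[
\diam(T)\le44D\ell,\qquad c(T)\le(1+\kappa)\,c(T_0),\qquad
\KL(T)\le7\ell\,\KL(T_0)+4\ell\,(\KL(T^*)+d\eta).
\]
\end{lemma}

\begin{proof}
\underline{\bf Step 1: validity.} Every deleted edge has both ends in $M'$. So each segment of $M'$ with at least two edges is still a path of $T$ when {\bf S2} begins. Each jump exchanges two edges on a cycle, and the subpaths are edge-disjoint. Thus $T$ remains a spanning tree. An edge with both ends in $M'$ is never deleted afterwards. After each round $M$ is closed, and every edge of $T\setminus T_0$ has both ends in $M$. The centroids halve the components of $T_0-M$, so there are at most $\ell$ rounds.

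\smallskip\noindent\underline{\bf Step 2: diameter.} Consider a component $C$ of $T_0-M$ at the start of a round. A deleted edge with an end in $C$ must come from a jump of the previous round whose region is $C$. So there is at most one such edge, and {\bf S1} picks at most five nodes of $C$. The other nodes of $M'\cap C$ are lowest common ancestors of pairs among these nodes and the neighbor below $C$, if it exists. Six nodes generate at most five further ones, so $|M'\cap C|\le10$.

For $v\in M'\cap C$, follow the path of $T$ from $v$ toward $r$ until it first meets $M$. This is a path of $T_0$ that lies in $C$ except for its last node. It is therefore a union of at most $10$ segments of $M'$. After {\bf S2}, each of them has become a path of at most $2D$ edges inside the new $M$. Every other newly added node is joined to $M'$ by such a path as well. So every node of the new $M$ is joined to the old $M$ by at most $22D$ edges that are never deleted. The final depth is at most $22D\ell$.

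\smallskip\noindent\underline{\bf Step 3: cost.} By the triangle inequality, the edges added in one round cost at most $c(T_0)$. This gives $c(T)\le(1+\ell)c(T_0)$.

Next, consider a jump over at least two edges. Its region is a component $C$ in the following round, and every edge of its subpath has an end in $C$. So the added edge costs at most $\Delta$ times the costliest edge picked for $C$ in {\bf S1}. No edge of $T_0$ is picked twice: it meets at most one component in a round, and both its ends are in $M$ once it has been picked. Hence $c(T)\le(1+\Delta)c(T_0)$.

\smallskip\noindent\underline{\bf Step 4: divergence.} Any cutting of the segments has fewer than $d$ subpaths. By Lemma~\ref{lem:price}, the minimum total price in a round is at most $6\KL(T_0)+4\KL(T^*)+2d\eta$. By \eqref{eq:kl}, the round increases $\KL(T)$ by at most this price plus $2d\eta$. Summing over the rounds proves the last inequality.
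\end{proof}

\head{(v) Ratio and running time.} Let $T^*$ be optimal for $P$, and take the value of $D$ with $\diam(T^*)\le D<2\,\diam(T^*)$. Put $\Theta=\OPT_P+d\eta$. By {\bf S0} and \eqref{eq:kl},
\[
\KL(T_0)+2\gamma D\,c(T_0)\le\KL(T^*)+2\gamma D\,c(T^*)+2d\eta\le2\Theta .
\]
By Lemma~\ref{lem:candidate}, this candidate satisfies
\[
F_P(T)\le88\ell\kappa\big(\KL(T_0)+2\gamma D\,c(T_0)\big)+4\ell\,\Theta\le180\,\ell\kappa\,\Theta .
\]
Choosing among the candidates with $\tilde I$ in place of $I$ loses at most $2d\eta\le2\Theta$ more. This proves the stated ratio.

Step {\bf S0} takes $O(d^2)$ operations. A segment with $q$ edges is cut optimally by dynamic programming in $O(Dq^2)$ operations. In round $i$ the segments have length $O(d/2^i)$ and total length less than $d$. So one candidate takes $O(Dd^2)$ operations, and all candidates together take $O(d^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

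Let $\eta=2\gamma c_{\min}$, so that $d\eta\le\OPT_P$ by \eqref{eq:optlow}. By Theorem~\ref{thm:alg}, the event in question implies that $|I_e(\hat P)-I_e(P)|>\eta$ for some pair $e$. Mutual information is uniformly continuous on the distributions over $\set X^2$. By Pinsker's inequality, there is therefore a $K>0$, depending only on $|\set X|$ and $\eta$, such that this deviation implies $D_{\rm KL}(\hat P_e\,\|\,P_e)\ge K$ for the marginals on $e$. By Sanov's bound \cite[Theorem~11.4.1]{CT}, the latter event has probability at most $(n+1)^{|\set X|^2}e^{-nK}$. A union bound over the pairs completes the proof. \qed

\end{document}
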